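# Clipping in Multicalibration Boosting: Inconsistency, Dimension, and Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration boosting (MCBoost) commonly clips its predictions to $[0,1]$ after each update. Clipping never increases the squared error, so it is usually treated as harmless. Ye and Li (2026) obtain convergence of the clipped iterates under the working hypothesis that clipping eventually stops acting. We determine how far that hypothesis can be relaxed.

Our main result is that clipping can destroy consistency, even with unlimited data. For every tree depth $m$ and every number of prediction buckets, we construct a distribution with $m+1$ covariates on which every iterate retains 99% of the initial excess risk. The audited violation tends to zero and the trees have dense span, yet no subsequence of the predictors converges in probability. For decision stumps the dimension is optimal, since clipped boosting with one covariate and one bucket is always consistent.

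We also give an exact criterion. For nonatomic covariates, clipped boosting converges for every fixed audit class and initial predictor if and only if the regression function is bounded away from 0 and 1. Necessity holds even when the weak-learner edge equals one.

## 1 Introduction

Multicalibration (Hébert-Johnson et al., 2018) requires the residuals of a predictor to be nearly uncorrelated with a family of tests. The standard algorithm finds a violated test, moves against it, and clips the result to $[0,1]$. Both the move and the clipping decrease the squared error, which bounds the number of rounds needed to reach any tolerance.

This argument does not identify the predictor being approached. Ye and Li (2026) address that question. Without clipping, they describe the limit as a projection of the optimal predictor onto the closed span of the audit class, translated by the initial predictor. With clipping, their Section 3.2 obtains an $L_2$ limit that is calibrated on this span. The latter result assumes a weak-learner edge (their Condition 2), a Cauchy condition on the updates, and a projection that is eventually inactive with an interior limit (their Condition 3).

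For the squared loss without clipping, the edge and Cauchy conditions are unnecessary, by the theorem of Jones (1987). Since clipping moves every prediction toward the truth, one would expect Condition 3 to be unnecessary too. We show that it cannot be dropped, even for decision stumps.

### 1.1 This paper

**I. Inconsistency with tree auditors.** For trees of depth $m$, there is a distribution with $m+1$ covariates on which no iterate removes more than an arbitrarily small fraction of the excess risk (Theorem 1). This covers dynamic buckets, approximate auditing, and every choice of shrinkage and stopping time.

**II. The dimension threshold for stumps.** With one bucket, clipped stump boosting is consistent for every distribution of a single covariate (Proposition 2). In our two-dimensional example each covariate determines the other, so adding a redundant covariate destroys consistency.

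**III. The exact margin condition.** If the regression function stays away from 0 and 1, the edge, Cauchy and inactive-projection conditions can all be removed. For every other regression function on a nonatomic space, some audit class with edge one produces divergence (Theorem 3).

Section 2 describes the algorithms and Section 3 states the results. The appendices contain all proofs.

### 1.2 Related work

Population $L_2$-boosting is matching pursuit. Its norm convergence is due to Jones (1987), and Temlyakov (2000) extended it to approximate selection. Population results of this kind underlie consistency proofs for boosting (Zhang and Yu, 2005; Bühlmann, 2006). Our positive results use Jones's argument.

Hébert-Johnson et al. (2018) and Deng et al. (2023) project after every update, whereas Trevisan et al. (2009) clip the accumulated sum. These works bound the number of rounds. Haimovich et al. (2026) show that the updates and calibration errors of multicalibration gradient boosting vanish on a fixed sample. Such guarantees do not imply convergence of the population predictors.

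Hundal (2004) showed that alternating projections can fail to converge in norm, using a specially built cone; see Bauschke and Tung (2026) for recent examples. Borodin (2021) obtained divergence of a greedy algorithm with a specially built asymmetric dictionary. We borrow Hundal's curve of successive quarter circles, and the principle that one-sided constraints can drive a sequence along such a curve. In our example the constraint is the ordinary range constraint, the dictionary is the symmetric class of all trees of a given depth, and only the distribution is designed. For that design we use classical additive secret sharing. The moment problem of Bauschke and Borwein (1993), studied recently by Battistoni and Miglierina (2024), concerns the nonnegative cone and finitely many constraints, and we do not address it.

## 2 MCBoost with clipping

Let $Y\in[0,1]$, $f^*(x)=\mathbb E[Y\mid X=x]$ and $O=\{f:0\le f\le1\}$. The projection $\mathcal P_O$ clips pointwise. We use the squared loss, so the conditional mean score is $g^{(b)}=f^{(b)}-f^*$ and the excess risk is $\|g^{(b)}\|^2/2$. Starting from $f^{(0)}\in O$, the population algorithm is

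$$
f^{(b+1)}=\mathcal P_O\big(f^{(b)}-\eta^{(b)}h^{(b)}\big),\qquad
\eta^{(b)}=\nu_b\,\frac{\langle g^{(b)},h^{(b)}\rangle}{\|h^{(b)}\|^2},\qquad \nu_b\in[0,1]. \tag{1}
$$

The choice $\nu_b=1$ is the step of Ye and Li.

**Notation.** Unmarked norms and inner products are those of $L_2(\mathbb P_X)$, and $0/0=0$. We write $u_+$ and $u_-$ for the positive and negative parts of $u$. Throughout, $\kappa\in(0,1]$.

### 2.1 Fixed audit classes

**Condition 1.** The class $\mathcal H$ is symmetric and bounded in $L_2$, $\inf_b\nu_b>0$, and $h^{(b)}\in\mathcal H$ satisfies

$$
\langle g^{(b)},h^{(b)}\rangle\ge\kappa v_b,\qquad v_b:=\sup_{h\in\mathcal H}\langle g^{(b)},h\rangle .
$$

Let $\mathcal F$ be the closed span of $\mathcal H$. Rescaling $h^{(b)}$ does not change (1). Hence the weak-learner edge of Ye and Li is the special case in which $\mathcal H$ is the entire unit ball of $\mathcal F$.

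### 2.2 Trees and prediction buckets

Fix a depth $m\ge1$. A *leaf* is an intersection of at most $m$ sets of the form $\{x_r\le t\}$ or $\{x_r>t\}$. A tree of depth at most $m$ is constant on each of at most $2^m$ leaves. Stumps are the case $m=1$.

Split $[0,1]$ into $L$ consecutive intervals $I_1,\dots,I_L$ of equal length. The normalized violation at round $b$ is

$$
\Lambda_b=\sup\left\{\frac{|\langle g^{(b)},\mathbf 1_E\rangle|}{\sqrt{\mathbb P(E)}}:\ E=G\cap\{f^{(b)}\in I_l\},\ G\text{ a leaf},\ l\le L\right\}.
$$

**Condition 2.** In each round with $\nu_b>0$, we have $h^{(b)}=u\cdot\mathbf 1\{f^{(b)}\in I_l\}$ for some $l$ and some $[-1,1]$-valued tree $u$ of depth at most $m$. Moreover, $\langle g^{(b)},h^{(b)}\rangle\ge\kappa\Lambda_b^2$.

**Example 1 (Least squares).** Fit the best least-squares tree to $g^{(b)}$ in each bucket, and select the bucket with the largest correlation. This is the local update in Algorithm 2 of Ye and Li. The fitted values lie in $[-1,1]$, and $\langle g^{(b)},h^{(b)}\rangle=\|h^{(b)}\|^2\ge\Lambda_b^2$.

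**Example 2 (Largest correlation).** Maximize $\langle g^{(b)},h\rangle$, up to a factor $\kappa$, over functions of the form in Condition 2. The condition holds because $|\langle g^{(b)},\mathbf 1_E\rangle|\le\mathbb P(E)$.

**Example 3 (Estimated correlations).** Suppose the correlations in Example 2 are estimated to within $\alpha/4$. Stop if the largest estimate is at most $\alpha$, and otherwise update along its maximizer with $\eta^{(b)}=\alpha/2$. This has the form (1) and satisfies Condition 2 with $\kappa=3/5$.

When $L=1$ and $\inf_b\nu_b>0$, Examples 1 and 2 also satisfy Condition 1. The respective classes are the trees with $\|u\|\le1$ and the trees with values in $[-1,1]$.

## 3 Theory of clipped MCBoost

### 3.1 Inconsistency with tree auditors

**Theorem 1.** Fix $m,L\ge1$, $\kappa\in(0,1]$, $\varepsilon\in(0,1)$, and a nondecreasing function $\psi:(0,1)\to(0,1)$. Put $\sigma=\kappa/(400L^3)$ and $f^{(0)}\equiv1/(2L)$. There is a distribution on $[0,1]^{m+1}\times\{0,1\}$ with the following properties.

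(i) Each covariate is uniform on $[0,1]$ and almost surely determines the others. In particular, the stumps span a dense subspace of $L_2(\mathbb P_X)$.

(ii) We have $0<f^*<1$, and $\mathbb P\{\min(f^*,1-f^*)\le t\}\le\psi(t)$ for $0<t<1/(4L)$.

(iii) Every run of (1) satisfying Condition 2 obeys

$$
\|f^{(b)}-f^*\|^2\ \ge\ (1-\varepsilon)\,\|f^{(0)}-f^*\|^2\ \ge\ (1-\varepsilon)\sigma^2\qquad\text{for all }b\ge0 .
$$

(iv) If also $\inf_b\nu_b>0$, then $\Lambda_b\to0$, but no subsequence of $(f^{(b)})$ converges in probability.

The algorithm therefore reaches every tolerance while achieving almost none of the available risk reduction. Since the span is dense, $\|g^{(b)}\|$ is also the largest violation over the unit ball of the span. That violation stays bounded away from zero as well.

To see the mechanism, suppose the span contains $w-\mathbf 1_R/\mathbb P(R)$, where $R$ is a small set on which $f^*$ is nearly zero. Calibration against this function says that $\langle g,w\rangle=\mathbb E[g\mid R]$. Clipping makes the right side essentially nonnegative. The audit thus imposes the inequality $\langle g,w\rangle\ge0$, and the smaller $R$ is, the later this happens.

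A suitable sequence of such inequalities turns the residual through infinitely many orthogonal directions. A turn through angle $\delta$ costs only $O(\delta^2)$ in risk. To obtain these functions from trees, we hide noisy copies of $w$ in the digits of the covariates by modular addition. The set $R$ arises from the rare carries.

**Remark 1.** The gap must shrink as $L$ grows. Replacing $f^{(b)}$ by its bucket midpoint gives

$$
\|g^{(b)}\|^2\le L\Lambda_b+\|g^{(b)}\|/(2L)-\langle g^{(b)},f^*\rangle .
$$

If the span is dense and $\Lambda_b\to0$, then $g^{(b)}\to0$ weakly, so $\lim_b\|g^{(b)}\|\le1/(2L)$. We have not optimized $\sigma$.

### 3.2 Two ways to restore consistency

**Proposition 2.** Assume Condition 1. Then $f^{(b)}\to f^*$ in $L_2$, from every $f^{(0)}\in O$, in each of the following cases.

(i) The update is (1), $X$ is real-valued, and $\mathcal H$ consists either of all $[-1,1]$-valued stumps or of all stumps with $L_2$ norm at most one.

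(ii) The span of $\mathcal H$ is dense, and (1) is replaced by
$$
s^{(0)}=f^{(0)},\qquad s^{(b+1)}=s^{(b)}-\eta^{(b)}h^{(b)},\qquad f^{(b)}=\varphi(s^{(b)}),
$$
with the same formula for $\eta^{(b)}$. Here $\varphi$ is either the identity or clipping to $[0,1]$.

Part (ii) is a standard consequence of Jones's argument, included for comparison. On the distribution of Theorem 1 with $m=L=1$, boosting becomes consistent if we delete either covariate, omit the clipping, or clip the accumulated score. The smallest dimension in which clipped stump boosting can fail is therefore exactly two.

### 3.3 The exact margin condition

**Theorem 3.** Let $\mathbb P_X$ be nonatomic and $f^*\in O$. The following are equivalent.

(i) There is $c>0$ such that $c\le f^*\le1-c$ almost surely.

(ii) For every $\mathcal H$ and $f^{(0)}\in O$, every run of (1) satisfying Condition 1 converges in $L_2$.

(iii) For every closed subspace $\mathcal F$ and $f^{(0)}\in O$, the iteration $f^{(b+1)}=\mathcal P_O(f^{(b)}-\mathcal P_{\mathcal F}g^{(b)})$ converges in $L_2$.

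The implication (i)$\Rightarrow$(ii) holds for every $\mathbb P_X$, and the limit satisfies $\langle f^{(\infty)}-f^*,h\rangle=0$ for all $h\in\mathcal F$.

For the squared loss and a fixed audit class, a single assumption on the distribution thus replaces the three assumptions on the trajectory in Ye and Li's projection theorem. No weaker assumption on $f^*$ can do so, even with the best possible edge, because the auditor in (iii) has edge one. For stumps, Theorem 1(ii) also rules out replacing the margin by any positive tail bound near the boundary.

## 4 Discussion

Clipping improves each individual iterate, but it discards information that later updates would need in order to undo earlier ones. This can prevent convergence altogether. For a fixed audit class with dense span, storing the unclipped score is a simple remedy.

The distribution in Theorem 1 is singular and has very widely separated scales. It rules out distribution-free consistency, but does not indicate how common the effect is in practice. For $m\ge2$, Condition 2 requires a nearly best tree, which top-down fitting need not find. We do not know whether inconsistency is possible when the covariates have a density bounded above and below.

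## Appendix A. Preliminary lemmas

### A.1 The risk decrease

Put

$$
e^{(b)}=f^{(b+1)}-f^{(b)}+\eta^{(b)}h^{(b)},\qquad D_b=\|g^{(b)}\|^2-\|g^{(b+1)}\|^2 .
$$

**Lemma 4.** Every run of (1) satisfies

$$
D_b\ge\eta^{(b)}\langle g^{(b)},h^{(b)}\rangle+2\,\mathbb E\big[e^{(b)}_+f^*+e^{(b)}_-(1-f^*)\big]\ge0 .
$$

*Proof.* Since $\nu_b\le1$, the unclipped step reduces $\|g^{(b)}\|^2$ by at least $\eta^{(b)}\langle g^{(b)},h^{(b)}\rangle$. Where $e^{(b)}>0$, clipping changes the prediction from $-e^{(b)}$ to $0$. This reduces the squared error by at least $2e^{(b)}f^*$. The upper boundary is symmetric. ∎

**Lemma 5 (Jones's argument).** Assume Condition 1 and $\sum_b\eta^{(b)}\langle g^{(b)},h^{(b)}\rangle<\infty$. With $\ell_b=\sum_{j<b}\eta^{(j)}$, we have $v_b\to0$ and $\liminf_b\ell_bv_b=0$.

*Proof.* Each summand is at least a constant multiple of $v_b^2$, so $v_b\to0$. This settles the case of bounded $\ell_b$. Otherwise $\sum_b\eta^{(b)}/\ell_b=\infty$, summing over $\ell_b>0$, because $\eta^{(b)}/\ell_b\ge\log(\ell_{b+1}/\ell_b)$. Since $\sum_b\eta^{(b)}v_b<\infty$, the claim follows. ∎

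### A.2 A criterion for divergence

Fix $\gamma\in(0,1)$ and $N=\lceil5/\gamma\rceil$. Call the positive integers *levels*. Split them into consecutive *stages*, with stage $n\ge1$ containing $N_n=2^nN$ levels. **Whenever a level $i$ is discussed, $n$ denotes its stage.** Put

$$
\delta_n=\frac{\pi}{2N_n},\qquad \tau_n=\frac{\gamma}{160\cdot4^nN}.
$$

Then

$$
\sum_nN_n(80\tau_n+\delta_n^2)\le\gamma,\qquad \tau_1\le\gamma^2/12. \tag{2}
$$

Give the levels of stage $n$ the angles $\theta_i=0,\delta_n,\dots,(N_n-1)\delta_n$, in order. For an orthonormal sequence $(\chi_n)$, define

$$
z_i=\chi_n\cos\theta_i+\chi_{n+1}\sin\theta_i,\qquad w_i=-\chi_n\sin\theta_i+\chi_{n+1}\cos\theta_i . \tag{3}
$$

These are points and tangents of Hundal's curve. We have $z_i\to0$ weakly and, including at the last level of a stage,

$$
z_{i+1}=z_i\cos\delta_n+w_i\sin\delta_n. \tag{4}
$$

For $j\le i$, the inner product of $z_i$ and $w_j$ equals

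$$
\beta_{ij}=\begin{cases}\sin(\theta_i-\theta_j),&j\text{ in stage }n,\\ \cos\theta_i\cos\theta_j,&j\text{ in stage }n-1,\\ 0,&\text{otherwise.}\end{cases} \tag{5}
$$

In particular, $0\le\beta_{ij}\le1$.

**Lemma 6.** Let $\bar z_i,\bar w_i\in L_2$ satisfy (4), with $\|\bar z_i\|\le1$ and $\bar z_i\to0$ weakly. Consider a run of (1), a constant $A>0$, and times $0=b_0\le b_1\le b_2\le\cdots\le\infty$. Suppose that:

(a) For each $i$ there is $\tilde z_i\in L_2$ with $\|\tilde z_i-\bar z_i\|_{L_1}\le40\tau_n$ and $\langle g^{(b+1)}-g^{(b)},\tilde z_i\rangle\ge-AD_b$ for all $b<b_i$.

(b) If $b_i<\infty$, then $\langle g^{(b_i)},\bar w_i\rangle\ge-40\tau_n$.

(c) We have $4\gamma<\|g^{(0)}\|\le1/(4A)$ and $\langle g^{(0)},\bar z_1\rangle\ge\|g^{(0)}\|-\gamma$.

Then $\|g^{(b)}\|\ge\|g^{(0)}\|-4\gamma$ for all $b$. If every $b_i$ is finite, no subsequence of $(f^{(b)})$ converges in probability.

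*Proof.* Let $b$ be an integer with $b_{i-1}\le b\le b_i$. Any two iterates differ by at most one pointwise, so summing (a) gives

$$
\langle g^{(b)},\bar z_i\rangle\ge\langle g^{(b_{i-1})},\bar z_i\rangle-40\tau_n-A\big(\|g^{(b_{i-1})}\|^2-\|g^{(b)}\|^2\big).
$$

If $b_i<\infty$, then (4) and (b) give

$$
\langle g^{(b_i)},\bar z_{i+1}\rangle\ge\langle g^{(b_i)},\bar z_i\rangle-\delta_n^2-40\tau_n.
$$

Chain these inequalities and use (2) and (c). With $x=\|g^{(0)}\|-\|g^{(b)}\|\ge0$, we obtain

$$
\|g^{(b)}\|\ge\langle g^{(b)},\bar z_i\rangle\ge\|g^{(0)}\|-2\gamma-A\big(\|g^{(0)}\|^2-\|g^{(b)}\|^2\big)\ge\|g^{(0)}\|-2\gamma-x/2 .
$$

Thus $x\le4\gamma$, and

$$
\langle g^{(b)},\bar z_i\rangle\ge\|g^{(0)}\|-4\gamma>0\qquad(b_{i-1}\le b\le b_i). \tag{6}
$$

If $(b_i)$ were bounded, (6) would hold for one $b$ and all large $i$, contradicting weak convergence of $\bar z_i$. Hence every $b$ is covered by (6), which proves the first claim.

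If all $b_i$ are finite, the level covering $b$ tends to infinity with $b$. The left side of (6) would then tend to zero along any $L_2$-convergent subsequence. Finally, convergence in probability and in $L_2$ coincide on $O$. ∎

## Appendix B. Proof of Theorem 1

Put $d=m+1$, $A=50L^3/\kappa$ and $\gamma=\varepsilon\sigma/8$, and use the schedule of Appendix A.2. Let $K_i=\lceil\tau_n^{-2}\rceil$ and $\bar K_i=\sum_{j\le i}K_j$. The construction depends on increasing integers $M_i\ge2$, chosen in B.2. Write $q_i=\sum_{j\ge i}K_j/M_j$.

### B.1 The distribution

**Bits and shares.** We first define an auxiliary law $Q$. Let $\chi_1,\chi_2,\dots$ be independent fair signs, and define $z_i,w_i$ by (3). Both are bounded by $\sqrt2$ in absolute value. Given $\chi$, draw independent bits $W_{ik}$, for $i\ge1$ and $1\le k\le K_i$, with

$$
Q(W_{ik}=1\mid\chi)=(2+w_i)/4 .
$$

Given $(\chi,W)$, draw independent vectors of *shares* $(U^1_{ik},\dots,U^d_{ik})\in\{0,\dots,M_i-1\}^d$, each uniform on the solutions of

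$$
U^2_{ik}+\dots+U^d_{ik}\equiv U^1_{ik}+W_{ik}\pmod{M_i}.
$$

Any $d-1$ of these $d$ shares are jointly uniform, whatever the value of $W_{ik}$.

Let $V_{ik}\in\{0,\dots,M_i-1\}$ be the residue of the left side. Define the *carry*

$$
C_{ik}=W_{ik}\mathbf 1\{U^1_{ik}=M_i-1\}=W_{ik}\mathbf 1\{V_{ik}=0\}. \tag{7}
$$

As an identity between integers,

$$
V_{ik}-U^1_{ik}=W_{ik}-M_iC_{ik}. \tag{8}
$$

**Covariates.** Let the *record* $Z_n$ consist of $\chi_1,\dots,\chi_{n-1}$ and all bits and shares of stages at most $n-2$. It takes finitely many values and is independent of $(\chi_n,\chi_{n+1},\dots)$.

For each $r\le d$, list the shares $U^r_{ik}$ in lexicographic order of $(i,k)$. For $n\ge2$, insert $Z_n$, coded as a single digit, immediately after the first share of stage $n$. Let $X_r\in[0,1]$ be the number with this mixed-radix expansion.

Each $X_r$ is nonatomic, so it determines its digits almost surely. Through the records, it then determines all the variables above. Fixing an initial string of its digits amounts, up to a null set, to confining $X_r$ to an interval. We call such an event a *cylinder*.

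**Weights and labels.** Let $T_n$ be the number of carries in stage $n$, and let $T=\sum_nT_n$. Our choice of moduli will give $\mathbb E_QT\le q_1\le1$. The law of the covariates is given by

$$
d\mathbb P=\frac{1+T}{1+\mathbb E_QT}\,dQ .
$$

Define

$$
S=\{T=0\},\qquad S_n=\{T_j=0\text{ for all }j\le n-2\},
$$

$$
R_n=\{T_j=0\text{ for all }j<n,\ T_n=1,\ T_{n+1}=0\},\qquad R=\bigcup_nR_n .
$$

The event $S_n$ is determined by $Z_n$. The events $S,R_1,R_2,\dots$ are disjoint. Given $X$, let $Y$ be Bernoulli with mean

$$
f^*=\tau_n\ \text{ on }R_n,\qquad f^*=\frac1{2L}-\sigma\chi_1\ \text{ off }R .
$$

Then

$$
0<f^*\le\frac3{4L}\ \text{ everywhere},\qquad f^*\ge\frac1{4L}\ \text{ off }R. \tag{9}
$$

Applying its continuous distribution function to each $X_r$ makes it uniform and preserves the class of leaves up to null sets. This proves (i). We may therefore keep the original coordinates in the rest of the proof.

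### B.2 The moduli

Let $J_i$ be the product of the radices up to and including the last share of level $i$. These digits determine $Z_n$. Put

$$
\alpha_i=\frac{\tau_n}{8LM_i(2J_i)^m}.
$$

The sequence $(\alpha_i)$ decreases, and $\alpha_i$ does not depend on $M_j$ for $j>i$. We require, for all $i$,

$$
q_i\le\min\{\tau_{n+1},\ \psi(\tau_n)/3\},\qquad q_{i+1}\le\frac{\alpha_i^2}{6(m+1)2^m\bar K_i}. \tag{10}
$$

These requirements have the form $q_i\le\rho_i$, where $\rho_i>0$ depends only on $M_1,\dots,M_{i-1}$. They are met by choosing $M_j$ recursively so that $K_j/M_j\le2^{-j}\min_{i\le j}\rho_i$.

Under $Q$ the shares $U^1_{jk}$ are independent and uniform, and $C_{jk}\le\mathbf 1\{U^1_{jk}=M_j-1\}$. Also $d\mathbb P/dQ\le1+T$ and $q_1\le1$. Hence, for distinct pairs $(j,k)$ and $(j',k')$,

$$
\mathbb P(C_{jk}=1)\le\frac3{M_j},\qquad \mathbb P(C_{jk}=C_{j'k'}=1)\le\frac4{M_jM_{j'}}. \tag{11}
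$$

By (10), the sum of $K_j/M_j$ over all stages at least $n-1$ is at most $\tau_n$. Therefore

$$
\mathbb P(S_n\setminus S)\le3\tau_n. \tag{12}
$$

For (ii), fix $0<t<1/(4L)$ and let $n$ be the first index with $\tau_n\le t$. By (9), the event in (ii) is $\bigcup_{n'\ge n}R_{n'}$. By (10) and (11), its probability is at most $\psi(\tau_n)\le\psi(t)$.

### B.3 A test function that trees cannot detect

**Lemma 7.** For each level $i$ there is a function $\tilde z_i$ such that

$$
|\tilde z_i|\le3,\qquad \tilde z_i\ge0\text{ on }R,\qquad \|\tilde z_i-z_i\mathbf 1_S\|_{L_1}\le9\tau_n,
$$

and $|\langle u,\tilde z_i\rangle|\le\alpha_i^2$ for every $[-1,1]$-valued tree $u$ of depth at most $m$.

*Proof.* Let $\mathcal J$ be the set of pairs $(j,k)$ with $j\le i$ and $j$ in stage $n-1$ or $n$. For such a pair put

$$
\mu_{jk}=\mathbb E_Q[z_i\mid Z_n,\ W_{jk}=1],
$$

regarded as a function of $Z_n$. The conditioning is well defined because $(2+w_j)/4>0$.

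The bit $W_{jk}$ is conditionally independent of $Z_n$ given $\chi$, and $(\chi_n,\chi_{n+1})$ is independent of $Z_n$. So (5) gives $\mathbb E_Q[z_iW_{jk}\mid Z_n]=\beta_{ij}/4\ge0$. It follows that

$$
0\le\mu_{jk}\le\sqrt2,\qquad \mathbb E_Q[z_i\mid Z_n]=0,\qquad \mathbb E_Q[W_{jk}(z_i-\mu_{jk})\mid Z_n]=0. \tag{13}
$$

Define

$$
y_i=\mathbf 1_{S_n}\Big\{z_i-\sum_{(j,k)\in\mathcal J}C_{jk}(z_i-\mu_{jk})\Big\},\qquad
\tilde z_i=\frac{y_i}{1+T}\,\mathbf 1\{\text{no carry at a level above }i\}.
$$

We have $|y_i|\le3(1+T)$ and $|y_i|\le6\bar K_i$. In particular $|\tilde z_i|\le3$. The function $\tilde z_i$ equals $z_i$ on $S$ and vanishes off $S_n$, so (12) gives the $L_1$ bound.

Where $\tilde z_i\ne0$, all carries have indices in $\mathcal J$. If such a point also lies in $R$, it has exactly one carry, say $(j,k)$. There $y_i=\mu_{jk}\ge0$. Thus $\tilde z_i\ge0$ on $R$.

It remains to bound the correlations. For $r\le d$, let $\mathbf U^{-r}$ collect the shares from stages at least $n-1$ whose superscript is not $r$. Under $Q$, this array is independent of $(Z_n,\chi,W)$. For these stages it determines every $U^1_{jk}$ if $r\neq1$, and every $V_{jk}$ if $r=1$. In either case, (7) writes $C_{jk}$ as $W_{jk}$ times a function of $\mathbf U^{-r}$. Hence (13) yields

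$$
\mathbb E_Q[y_i\mid Z_n,\mathbf U^{-r}]=0. \tag{14}
$$

A leaf $G$ involves at most $m=d-1$ covariates, so it omits some $X_r$. Consider cylinders that end with the first share of level $i+1$. Each has $Q$-probability at most $1/M_{i+1}\le q_{i+1}$. They end before the digit $Z_{n+1}$, so for covariates other than $X_r$ they are determined by $(Z_n,\mathbf U^{-r})$.

Each threshold defining $G$ splits at most one such cylinder. Thus $G$ differs from a $(Z_n,\mathbf U^{-r})$-measurable set by $Q$-probability at most $mq_{i+1}$. A carry above level $i$ has $Q$-probability at most $q_{i+1}$. The factor $1+T$ cancels against the density of $\mathbb P$, so (14) and (10) give

$$
|\langle\tilde z_i,\mathbf 1_G\rangle|\le6\bar K_i(m+1)q_{i+1}\le2^{-m}\alpha_i^2 .
$$

Summing over the leaves of $u$ completes the proof. ∎

### B.4 A small violation forces an inequality

**Lemma 8.** If $\Lambda_b\le\alpha_i$, then $\langle g^{(b)},w_i\mathbf 1_S\rangle\ge-37\tau_n$.

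*Proof.* Write $g=g^{(b)}$ and set

$$
\hat w_i=\frac4{K_i}\sum_k\Big(W_{ik}-\frac12\Big),\qquad a_i=\mathbf 1_{S_n}\frac4{K_i}\sum_k\Big(V_{ik}-U^1_{ik}-\frac12\Big).
$$

By (8),

$$
\langle g,w_i\mathbf 1_S\rangle=\langle g,a_i\rangle+\frac{4M_i}{K_i}\sum_k\langle g,\mathbf 1_{S_n}C_{ik}\rangle+\langle g,w_i\mathbf 1_S-\hat w_i\mathbf 1_{S_n}\rangle . \tag{15}
$$

*First term.* The function $a_i$ is a function of $(X_2,\dots,X_d)$ minus a function of $X_1$. Each of these is bounded by $4M_i$ and is constant on each of at most $J_i^m$ boxes involving at most $m$ covariates. The indicator of such a box is a signed sum of at most $2^m$ leaf indicators. Summing over buckets gives $|\langle g,\mathbf 1_G\rangle|\le L\Lambda_b$ for every leaf $G$. Hence

$$
|\langle g,a_i\rangle|\le8LM_i(2J_i)^m\Lambda_b\le\tau_n .
$$

*Second term.* If $C_{ik}$ is the only carry, the point lies in $R_n$. There $g\ge-\tau_n$, because $f^{(b)}\ge0$. Every other point of $S_n\cap\{C_{ik}=1\}$ has a second carry in a stage at least $n-1$. By (10) and (11), those points have total probability at most $4\tau_n/M_i$. Since $g\ge-1$,

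$$
\langle g,\mathbf 1_{S_n}C_{ik}\rangle\ge-\frac{3\tau_n}{M_i}-\frac{4\tau_n}{M_i}.
$$

The second term is therefore at least $-28\tau_n$.

*Third term.* Given $\chi$, the variable $\hat w_i$ has mean $w_i$ and variance at most $4/K_i$ under $Q$. Also $|\hat w_i|\le2$, and $d\mathbb P/dQ\le1$ on $S$. The third term thus has absolute value at most

$$
2K_i^{-1/2}+2\,\mathbb P(S_n\setminus S)\le8\tau_n .
$$

Adding the three bounds in (15) proves the lemma. ∎

### B.5 Completion of the proof

We apply Lemma 6 with $\bar z_i=z_i\mathbf 1_S$, $\bar w_i=w_i\mathbf 1_S$ and $b_i=\inf\{b:\Lambda_b\le\alpha_i\}$. On $S$ the density $d\mathbb P/dQ$ is a constant at most one. Hence $\|\bar z_i\|\le1$ and $\bar z_i\to0$ weakly. Lemma 8 gives hypothesis (b).

For (a), take $\tilde z_i$ from Lemma 7 and let $b<b_i$, so that $\Lambda_b>\alpha_i$. We may assume $\nu_b>0$. By (9), $g^{(b)}\ge1/(4L)$ on every bucket other than the first. Taking the whole space as the leaf in the definition of $\Lambda_b$ gives

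$$
\mathbb P(f^{(b)}\notin I_1)\le16L^3\Lambda_b^2 .
$$

On $\{f^{(b)}\in I_1\}$, the direction $h^{(b)}$ equals either its tree $u$ or zero. By Lemma 7 and Condition 2,

$$
|\langle h^{(b)},\tilde z_i\rangle|\le\alpha_i^2+48L^3\Lambda_b^2\le49L^3\Lambda_b^2\le A\langle g^{(b)},h^{(b)}\rangle .
$$

Since $\tilde z_i\ge0$ on $R$, (9) also gives

$$
\langle e^{(b)},\tilde z_i\rangle\ge-3\,\mathbb E\big[e^{(b)}_+\mathbf 1_{R^c}+e^{(b)}_-\big]\ge-12L\,\mathbb E\big[e^{(b)}_+f^*+e^{(b)}_-(1-f^*)\big].
$$

Now $g^{(b+1)}-g^{(b)}=e^{(b)}-\eta^{(b)}h^{(b)}$, so Lemma 4 yields (a).

For (c), note that $g^{(0)}=\sigma\chi_1=\sigma z_1$ off $R$, and $\sigma\le g^{(0)}\le1$ on $R$. By (12) with $n=1$ and (2), $\mathbb P(S^c)\le\gamma^2/4$. Therefore

$$
\sigma\le\|g^{(0)}\|\le\sigma+\gamma/2,\qquad \langle g^{(0)},\bar z_1\rangle=\sigma\mathbb P(S)\ge\sigma-\gamma/2 .
$$

Since $4\gamma<\sigma$ and $2\sigma=1/(4A)$, hypothesis (c) holds.

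Lemma 6 gives $\|g^{(b)}\|\ge\|g^{(0)}\|-\varepsilon\sigma/2\ge(1-\varepsilon/2)\|g^{(0)}\|$, which proves (iii).

Finally, $\|h^{(b)}\|\le1$, so Lemma 4 gives $D_b\ge\nu_b\kappa^2\Lambda_b^4$. If $\inf_b\nu_b>0$, then $\Lambda_b\to0$ and every $b_i$ is finite. Lemma 6 now gives (iv). ∎

## Appendix C. Proofs of the convergence results

### C.1 Proof of Proposition 2

(i) Put $\omega(t)=1$ for the class of $[-1,1]$-valued stumps. Put $\omega(t)=\{\mathbb P(X\le t)\mathbb P(X>t)\}^{1/2}$ for the $L_2$-bounded class. For a step function $u=c_0+\sum_jc_j\mathbf 1\{x>t_j\}$ with distinct $t_j$, let $\mathrm{TV}(u)=\sum_j|c_j|\,\omega(t_j)$.

Every $h\in\mathcal H$ has $\mathrm{TV}(h)\le2$. Clipping does not increase $\mathrm{TV}$, since it does not enlarge any jump. Moreover, $1\in\mathcal H$, and $\mathbf 1\{x>t\}-\mathbb P(X>t)$ is almost surely $\omega(t)$ times an element of $\mathcal H$. Thus every $[0,1]$-valued step function satisfies

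$$
|\langle g^{(b)},u\rangle|\le v_b\{1+\mathrm{TV}(u)\}.
$$

Fix $\zeta>0$. Choose $[0,1]$-valued step functions $u^{(0)}$ and $u^*$ within $L_2$ distance $\zeta$ of $f^{(0)}$ and $f^*$. Using the increments of the actual run, define $u^{(b+1)}=\mathcal P_O(u^{(b)}-\eta^{(b)}h^{(b)})$. Then $\|u^{(b)}-f^{(b)}\|\le\zeta$ and $\mathrm{TV}(u^{(b)})\le\mathrm{TV}(u^{(0)})+2\ell_b$. Consequently,

$$
\|g^{(b)}\|^2\le2\zeta+\langle g^{(b)},u^{(b)}-u^*\rangle\le2\zeta+v_b\big\{2+\mathrm{TV}(u^{(0)})+\mathrm{TV}(u^*)+2\ell_b\big\}.
$$

By Lemmas 4 and 5, the nonincreasing sequence $\|g^{(b)}\|^2$ has limit at most $2\zeta$. Let $\zeta\to0$.

(ii) Let $\Phi(s)=\mathbb E\int_{f^*}^{s}\{\varphi(t)-f^*\}\,dt$. This functional is convex, its gradient $\varphi(s)-f^*$ is 1-Lipschitz, and

$$
\tfrac12\|g^{(b)}\|^2\le\Phi(s^{(b)})\le\langle g^{(b)},s^{(b)}-f^*\rangle\le\langle g^{(b)},f^{(0)}-f^*\rangle+\ell_bv_b .
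$$

Each step lowers $\Phi$ by at least $\eta^{(b)}\langle g^{(b)},h^{(b)}\rangle/2$, so Lemma 5 applies. The sequence $(g^{(b)})$ is bounded, $v_b\to0$, and the span is dense. Hence $g^{(b)}\to0$ weakly. The right side of the display therefore tends to zero along a subsequence. Since $\Phi(s^{(b)})$ is nonincreasing, it tends to zero. ∎

### C.2 Proof of Theorem 3

**(i)$\Rightarrow$(ii).** Lemma 4 gives $\sum_b\|e^{(b)}\|_{L_1}\le1/(2c)$. For $a<b$, using $|g^{(b)}|\le1$,

$$
\begin{aligned}
\|g^{(a)}-g^{(b)}\|^2&=\|g^{(a)}\|^2-\|g^{(b)}\|^2+2\langle g^{(b)}-g^{(a)},g^{(b)}\rangle\\
&\le\sum_{j\ge a}\big(D_j+2\|e^{(j)}\|_{L_1}\big)+2\ell_bv_b .
\end{aligned}
$$

The sum tends to zero as $a\to\infty$. Given two large indices $a,a'$, Lemma 5 supplies $b>\max(a,a')$ with $\ell_bv_b$ arbitrarily small. By the triangle inequality, $(g^{(b)})$ is Cauchy. Since $v_b\to0$, its limit is orthogonal to $\mathcal H$, and hence to $\mathcal F$.

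**(ii)$\Rightarrow$(iii).** Take $\mathcal H$ to be the unit ball of $\mathcal F$, with $\kappa=\nu_b=1$.

**(iii)$\Rightarrow$(i).** Suppose (i) fails. By the symmetry $f\mapsto1-f$, we may assume that $\mathbb P(f^*\le t)>0$ for every $t>0$.

Assume first that $S=\{c\le f^*\le1-c\}$ has positive probability for some $c\in(0,1/2]$. Put

$$
A=c^{-1}\sqrt{2/\mathbb P(S)},\qquad \sigma=1/(4A),\qquad \gamma=\sigma/8 .
$$

By nonatomicity, there are independent fair signs under $\mathbb P(\cdot\mid S)$. Divide them by $\sqrt{\mathbb P(S)}$ and extend them by zero to obtain an orthonormal sequence $(\chi_n)$. Define $z_i,w_i$ by (3). Then $|z_i|\le cA$.

Recursively choose sets $R_i'\subset\{f^*\le\tau_n\}$ with positive probabilities $p_i$ such that

$$
\sum_{j\ge i}p_j\le\tau_{n+1},\qquad \sum_{j>i}p_j\le\alpha_i^2,\qquad\text{where }\alpha_i=\tau_n\sqrt{p_i}/3 .
$$

The sequence $(\alpha_i)$ decreases. The sets $R_i=R_i'\setminus\bigcup_{j>i}R_j'$ are disjoint and satisfy $\mathbb P(R_i)\ge p_i/2$. They avoid $S$ because $\tau_n<c$. Define

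$$
a_i=w_i-\frac{\mathbf 1_{R_i}}{\mathbb P(R_i)},\qquad \mathcal F=\overline{\operatorname{span}}\{a_i:i\ge1\},\qquad f^{(0)}=f^*+\sigma z_1\in O .
$$

The iteration in (iii) has $h^{(b)}=\mathcal P_{\mathcal F}g^{(b)}$ and step one. Lemma 4 gives $D_b\ge\|h^{(b)}\|^2$, so all the times $b_i=\inf\{b:\|h^{(b)}\|\le\alpha_i\}$ are finite. We verify Lemma 6 for $\bar z_i=z_i$ and $\bar w_i=w_i$. Hypothesis (c) is immediate.

For (b), we have $\|a_i\|\le3/\sqrt{p_i}$ and $g^{(b_i)}\ge-\tau_n$ on $R_i$. Hence

$$
\langle g^{(b_i)},w_i\rangle=\langle h^{(b_i)},a_i\rangle+\mathbb E[g^{(b_i)}\mid R_i]\ge-2\tau_n .
$$

For (a), set $\tilde z_i=z_i+\sum_{j\le i}\beta_{ij}\mathbf 1_{R_j}$. By (5), this function is nonnegative on $\bigcup_jR_j$, and $\|\tilde z_i-z_i\|_{L_1}\le\tau_n$. It is bounded by $cA$ and vanishes off $S\cup\bigcup_jR_j$. Thus

$$
\langle e^{(b)},\tilde z_i\rangle\ge-A\,\mathbb E\big[e^{(b)}_+f^*+e^{(b)}_-(1-f^*)\big].
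$$

The function $z_i+\sum_{j\ge1}\langle z_i,w_j\rangle\mathbf 1_{R_j}$ is orthogonal to every $a_j$, and it lies within $L_2$ distance $\alpha_i$ of $\tilde z_i$. For $b<b_i$, it follows that

$$
|\langle h^{(b)},\tilde z_i\rangle|\le\alpha_i\|h^{(b)}\|\le\|h^{(b)}\|^2 .
$$

Since $A\ge1$, Lemma 4 now gives (a). By Lemma 6, the iteration diverges.

In the remaining case, $f^*\in\{0,1\}$ almost surely. Let $S$ be a subset of $\{f^*=0\}$ carrying half its probability, and apply the construction to $f^*+\frac12\mathbf 1_S$ with $c=1/2$. Every $a_i$ is orthogonal to $\mathbf 1_S$, so both regression functions generate the same divergent iteration. ∎

## References

Battistoni, F. and Miglierina, E. (2024). A note on the moment problem for codimension greater than 1. arXiv:2412.10162.

Bauschke, H. H. and Borwein, J. M. (1993). On the convergence of von Neumann's alternating projection algorithm for two sets. *Set-Valued Analysis* 1.

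Bauschke, H. H. and Tung, T. T. (2026). A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829.

Borodin, P. A. (2021). Example of divergence of a greedy algorithm with respect to an asymmetric dictionary. *Mathematical Notes* 109.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics* 34.

Deng, Z., Dwork, C. and Zhang, L. (2023). HappyMap: A generalized multicalibration method. *ITCS*.

Haimovich, D., Linder, F., Perini, L., Tax, N. and Vojnović, M. (2026). On the convergence of multicalibration gradient boosting. arXiv:2602.06773.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hundal, H. S. (2004). An alternating projection that does not converge in norm. *Nonlinear Analysis* 57.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics* 15.

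Temlyakov, V. N. (2000). Weak greedy algorithms. *Advances in Computational Mathematics* 12.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*.

Ye, H. and Li, H. (2026). Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics* 33.
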